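# A short proof of the asymptotic normality of ABC posteriors conditional on maximum pseudo-likelihood estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the Bernstein–von Mises theorem of Soubeyrand and Haon-Lasportes (2015) for approximate Bayesian computation (ABC) conditional on a maximum pseudo-likelihood estimate (MPLE). Their Lipschitz condition forces the asymptotic covariance to be constant in the parameter, and the theorem then follows from a symmetry and one first-moment bound. The normal approximation of the density of the MPLE is understood to be uniform in the parameter, and the tolerance tends to zero first. Examples show that neither convention can simply be dropped. At interior parameter values, the proof extends to Lipschitz precision matrices whose eigenvalues are bounded away from zero.

*Keywords:* Approximate Bayesian computation, Bernstein–von Mises theorem, Partial posterior.

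*MSC:* 62F12, 62F15

## 1. Introduction

Approximate Bayesian computation (ABC) replaces the evaluation of a likelihood by a comparison of simulated and observed summary statistics. When the tolerance vanishes, it targets the posterior conditional on these statistics. A natural summary is a point estimate obtained from a simplified model, such as a maximum pseudo-likelihood estimate (MPLE).

Posteriors conditional on a statistic were studied by Doksum and Lo (1990), Clarke and Ghosh (1995), Kwan (1999) and Yuan and Clarke (2004). For ABC, Soubeyrand and Haon-Lasportes (2015, Theorem 1), hereafter SH, gave a Bernstein–von Mises (BvM) theorem: the ABC posterior density conditional on an MPLE is equivalent to a normal density centered at the MPLE, over sets whose normal mass tends to one. Ruli et al. (2020) rely on this theorem to treat M-estimating functions. Frazier et al. (2018) and Li and Fearnhead (2018) handle general summaries and tolerances that depend on the sample size, under separate local and tail conditions. Their conclusions concern posterior probabilities rather than ratios of densities.

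The proof in SH has three main steps. The denominator of Bayes' formula is evaluated by an argument of convergence to a Dirac mass. The determinant and the quadratic form in the normal density are approximated locally. Finally, the mass of the sets is controlled with chi-square ellipsoids and Rayleigh quotients.

Here, we observe that the hypotheses of SH make the second step an identity (Lemma 1), and that a single first-moment bound replaces the other two (Lemma 2). Their theorem follows, with the same sets (Theorem 1). We make explicit two conventions that the original proof uses: the equivalence assumed for the density of the MPLE is uniform in the parameter, and the tolerance tends to zero before the sample size tends to infinity.

The proof is complete at the end of Section 4, and the rest of the note examines the hypotheses. Section 5 allows a Lipschitz, uniformly positive-definite precision matrix when the true parameter is interior. Section 6 gives counterexamples. Appendix A removes the uniformity when the true parameter is drawn from a continuous prior on an open set and the precision matrix is continuous.

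## 2. Main notations and assumptions

The parameter $\theta$ belongs to a Borel set $\Theta\subset\mathbb R^q$ and has prior density $\pi$. For sample size $n$, the MPLE $\hat\theta\in\Theta$ has Lebesgue density $p(t\mid\theta)$, jointly measurable in $(t,\theta)$. Its marginal density and the posterior are
$$p(t)=\int_\Theta p(t\mid\theta)\pi(\theta)\,d\theta,\qquad p(\theta\mid\hat\theta)=\frac{p(\hat\theta\mid\theta)\pi(\theta)}{p(\hat\theta)}.$$
The data are generated under a fixed $\theta_0\in\Theta$, and $\mathbb P$ denotes their law.

Let $\phi_{\mu,\Sigma}$ be the density of $\mathcal N(\mu,\Sigma)$. Let $0<g(n)\to\infty$, let $J(\theta)$ be symmetric and positive definite, and set
$$\Sigma_n(\theta)=g(n)^{-1}J(\theta)^{-1},\qquad \eta_n(\theta)=\phi_{\theta,\Sigma_n(\theta)}(\hat\theta),\qquad \psi_n(\theta)=\phi_{\hat\theta,\Sigma_n(\hat\theta)}(\theta).$$
Thus $\eta_n$ approximates the likelihood of the MPLE, and $\psi_n$ is the proposed approximation of the posterior. We write $Q_n$ for the distribution on $\mathbb R^q$ with density $\psi_n$. The assumptions of SH take the following form.

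**(A1)** There are random variables $\delta_n=o_{\mathbb P}(1)$ such that $|p(\hat\theta\mid\theta)/\eta_n(\theta)-1|\le\delta_n$ for all $\theta\in\Theta$.

**(A2)** The prior $\pi$ is positive and Lipschitz on $\Theta$, with constant $L$.

**(A3)** There is a Lipschitz function $A$ on $\mathbb R^q$ such that, for all $x\in\mathbb R^q$ and $\theta_1,\theta_2\in\Theta$,
$$|x'J(\theta_1)x-x'J(\theta_2)x|\le A(x)\,\|\theta_1-\theta_2\|.$$

SH also require the determinant $|J(\theta)|$ to be Lipschitz, which we do not need. They write (A1) as $p(\hat\theta\mid\theta)\sim\eta_n(\theta)$ without specifying a mode of convergence, and then integrate this equivalence over $\Theta$. The uniform reading justifies that step. Under the pointwise reading, the theorem is false (Example 1).

Assumption (A1) contains the usual asymptotic normality of the MPLE. Indeed, for any $\delta>0$ and any Borel set $C$,
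$$\mathbb P(\hat\theta\in C)\le\mathbb P\{p(\hat\theta\mid\theta_0)>(1+\delta)\eta_n(\theta_0)\}+(1+\delta)\int_C\phi_{\theta_0,\Sigma_n(\theta_0)}.$$
Applying this to $C$ and to its complement gives
$$\sup_C\Big|\mathbb P(\hat\theta\in C)-\int_C\phi_{\theta_0,\Sigma_n(\theta_0)}\Big|\to0,\qquad\text{hence}\qquad\|\hat\theta-\theta_0\|=O_{\mathbb P}(g(n)^{-1/2}).\tag{1}$$

As in SH, we take any radii $r_n$ with $r_n\to0$ and $r_n\sqrt{g(n)}\to\infty$, and define
$$B_n=\{\theta\in\Theta:\|\theta-\theta_0\|\le r_n\}.$$

## 3. Exact posterior conditional on an MPLE

We first show that the two normal approximations are the same function.

**Lemma 1** (Symmetry of the normal approximation). *Under (A3), $J$ is constant on $\Theta$, and $\eta_n=\psi_n$ on $\Theta$.*

*Proof.* Apply (A3) to $sx$ and divide by $s^2$. A Lipschitz function grows at most linearly, so
$$|x'\{J(\theta_1)-J(\theta_2)\}x|\le s^{-2}A(sx)\,\|\theta_1-\theta_2\|\longrightarrow0\qquad(s\to\infty).$$
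Hence the symmetric matrix $J(\theta_1)-J(\theta_2)$ is zero. The second claim is then the identity $\phi_{\theta,\Sigma}(t)=\phi_{t,\Sigma}(\theta)$. □

**Lemma 2** (Normal approximation of the exact posterior). *Under (A1)–(A3), as $n\to\infty$,*
$$\sup_{\theta\in B_n}\left|\frac{p(\theta\mid\hat\theta)}{\psi_n(\theta)}-1\right|\xrightarrow{\ \mathbb P\ }0\qquad\text{and}\qquad Q_n(B_n)\xrightarrow{\ \mathbb P\ }1.\tag{2}$$

The way $\hat\theta$ is computed plays no role. In particular, the lemma covers the maximum likelihood estimate, with $g(n)=n$ and $J$ the Fisher information. The idea of the proof is that, by Lemma 1, the denominator of Bayes' formula is essentially the mean of the prior under $Q_n$. Both assertions therefore come down to the concentration of $Q_n$ at $\theta_0$.

*Proof.* Inserting (A1) in the numerator and the denominator of Bayes' formula gives
$$p(\theta\mid\hat\theta)=\{1+o_{\mathbb P}(1)\}\,\frac{\pi(\theta)}{m_n}\,\eta_n(\theta),\qquad m_n=\int_\Theta\pi\eta_n.\tag{3}$$
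This holds uniformly on $\Theta$: when $\delta_n<1$, the factor in braces lies between $(1-\delta_n)/(1+\delta_n)$ and its inverse.

By (1), the first moment of $Q_n$ about $\theta_0$ satisfies
$$\rho_n:=\int_{\mathbb R^q}\|\theta-\theta_0\|\,\psi_n(\theta)\,d\theta\le\|\hat\theta-\theta_0\|+\{\operatorname{tr}\Sigma_n(\hat\theta)\}^{1/2}=O_{\mathbb P}(g(n)^{-1/2}).\tag{4}$$
Markov's inequality gives $Q_n(\|\theta-\theta_0\|>r_n)\le\rho_n/r_n=o_{\mathbb P}(1)$. Hence $Q_n(B_n)\to1$ in probability (if $\theta_0$ is not interior to $\Theta$, use also Remark 1 below).

Since $\eta_n=\psi_n$ on $\Theta$, (A2) yields
$$|m_n-\pi(\theta_0)|\le L\rho_n+\pi(\theta_0)Q_n(\Theta^c)=o_{\mathbb P}(1),\qquad\sup_{\theta\in B_n}|\pi(\theta)-\pi(\theta_0)|\le Lr_n\to0.$$
As $\pi(\theta_0)>0$, the ratio $\pi(\theta)/m_n$ tends to one in probability, uniformly on $B_n$. Equation (3), with $\eta_n=\psi_n$, completes the proof. □

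*Remark 1.* SH tacitly take $\theta_0$ interior to $\Theta$, but $Q_n(\Theta^c)=o_{\mathbb P}(1)$ holds in all cases. Let $C_n=\sqrt{g(n)}\,(\Theta^c-\theta_0)$. Since $\hat\theta\in\Theta$, (1) shows that $\mathcal N(0,J^{-1})(C_n)\to0$. It also shows that $\mathbb E\,Q_n(\Theta^c)=\mathcal N(0,2J^{-1})(C_n)+o(1)$. This tends to zero because $\mathcal N(0,2J^{-1})$ is absolutely continuous with respect to $\mathcal N(0,J^{-1})$.

## 4. ABC posterior conditional on an MPLE

The ABC-rejection algorithm (Pritchard et al., 1999) draws $\theta$ from $\pi$ and simulates a data set under $\theta$. It keeps $\theta$ when the simulated MPLE is within $\epsilon$ of the observed one, for a distance $d$. The retained values have density
$$p_\epsilon(\theta\mid\hat\theta)\propto\pi(\theta)\int_{\{t:\,d(t,\hat\theta)\le\epsilon\}}p(t\mid\theta)\,dt.$$

**Theorem 1** (Normal approximation of the ABC posterior; SH, Theorem 1). *Assume (A1)–(A3). Assume also that, for each $n$, $p_\epsilon(\cdot\mid\hat\theta)\to p(\cdot\mid\hat\theta)$ pointwise as $\epsilon\to0$. Then the sets $B_n$, which do not depend on $\epsilon$, satisfy, as $n\to\infty$,*
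$$\sup_{\theta\in B_n}\ \lim_{\epsilon\to0}\left|\frac{p_\epsilon(\theta\mid\hat\theta)}{\phi_{\hat\theta,\,g(n)^{-1}J(\hat\theta)^{-1}}(\theta)}-1\right|\xrightarrow{\ \mathbb P\ }0,\qquad\int_{B_n}\phi_{\hat\theta,\,g(n)^{-1}J(\hat\theta)^{-1}}(\theta)\,d\theta\xrightarrow{\ \mathbb P\ }1.\tag{5}$$

The limits are taken in the same order as in the proof of SH. An unrestricted joint limit fails even for a normal mean (Example 2).

*Proof.* For each $\theta$, the limit in $\epsilon$ equals $|p(\theta\mid\hat\theta)/\psi_n(\theta)-1|$. Thus (5) is (2). □

## 5. Posterior with a parameter-dependent covariance

Lemma 1 shows that (A3) is more restrictive than it looks. The argument above extends to a varying $J$, for which the symmetry is only approximate.

**Proposition 1** (Varying precision matrix). *Replace (A3) by the following conditions: $J$ is Lipschitz on $\Theta$, its eigenvalues are at least some $c>0$, and $\theta_0$ is interior to $\Theta$. Then Lemma 2 and Theorem 1 hold for all radii that also satisfy $g(n)r_n^3\to0$, for instance $r_n=g(n)^{-2/5}$.*

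The eigenvalue bound is automatic when $\Theta$ is compact. It cannot be omitted in general (Example 3).

*Proof.* Equation (3) does not use (A3). Equation (4) remains valid because $\operatorname{tr}\Sigma_n(\hat\theta)\le q/\{cg(n)\}$, so $Q_n(B_n)\to1$ in probability. It remains to show that, in probability, $\eta_n/\psi_n\to1$ uniformly on $B_n$ and $m_n\to\pi(\theta_0)$.

Let $K$ be the Lipschitz constant of $J$ in operator norm. With probability tending to one, $\hat\theta\in B_n$. In that case, for $\theta\in B_n$,
$$2\left|\log\frac{\eta_n(\theta)}{\psi_n(\theta)}\right|\le\left|\log\frac{|J(\theta)|}{|J(\hat\theta)|}\right|+Kg(n)(2r_n)^3,\tag{6}$$
and the right side tends to zero uniformly.

Next, let $\gamma_\theta=\phi_{0,J(\theta)^{-1}}$. A change of variable gives $m_n=F(\hat\theta,g(n)^{-1/2})$, where
$$F(t,s)=\int_{\{h:\,t+sh\in\Theta\}}\pi(t+sh)\,\gamma_{t+sh}(h)\,dh.$$
Since $\pi$ and $J$ grow at most linearly, the integrand is bounded by a constant times $(1+\|h\|)^{1+q/2}e^{-c\|h\|^2/2}$ for $(t,s)$ near $(\theta_0,0)$. By dominated convergence, $F$ is continuous at $(\theta_0,0)$, where it equals $\pi(\theta_0)$. Hence $m_n\to\pi(\theta_0)$ in probability. □

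## 6. Examples

In the three examples, $\theta_0=0$, $g(n)=n$ and $d$ is the Euclidean distance. The estimate $\hat\theta$ is the mean of independent observations $D_1,\dots,D_n$, which maximizes the pseudo-likelihood $\prod_k\phi_{\theta,I}(D_k)$. For each $n$, the density $p(t\mid\theta)$ is bounded in $(t,\theta)$ and continuous in $t$, so $p_\epsilon$ converges pointwise as Theorem 1 requires.

**Example 1** (A pointwise version of (A1) is insufficient). Let $\Theta=\mathbb R$, $\pi=\phi_{0,1}$, $J=1$, $a_n=n^{-1/4}$ and $W_n=(1,1+2a_n)$. Set $\mu_n(\theta)=\theta-1-a_n$ on $W_n$ and $\mu_n(\theta)=\theta$ elsewhere, with $\mu_0=0$. Taking $D_k\sim\mathcal N(k\mu_k(\theta)-(k-1)\mu_{k-1}(\theta),1)$ gives $\hat\theta\sim\mathcal N(\mu_n(\theta),1/n)$.

Each fixed $\theta$ eventually lies outside $W_n$, and then $p(\cdot\mid\theta)=\phi_{\theta,1/n}$ exactly. However,
$$p(\hat\theta)=\int_{W_n^c}\pi\psi_n+\int_{-a_n}^{a_n}\pi(u+1+a_n)\psi_n(u)\,du\xrightarrow{\ \mathbb P\ }\pi(0)+\pi(1).$$
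Outside $W_n$, the ratio $p(\theta\mid\hat\theta)/\psi_n(\theta)$ is at most $\pi(0)/p(\hat\theta)$, whose limit is less than one. Since $Q_n(W_n)\to0$ in probability, (5) fails for every choice of sets $B_n$.

**Example 2** (The limits cannot be taken jointly without restriction). Let $\Theta=\mathbb R$, $\pi=\phi_{0,1}$ and $D_k\sim\mathcal N(\theta,1)$, so that (A1)–(A3) hold. For $\epsilon=n^{-1/4}$,
$$\sup_\theta p_\epsilon(\theta\mid\hat\theta)\le\pi(0)\Big/\int_{\hat\theta-\epsilon}^{\hat\theta+\epsilon}\phi_{0,1+1/n}=O_{\mathbb P}(n^{1/4}).$$
For every fixed $M$, $Q_n(\psi_n\le Mn^{1/4})\to0$. Hence the $Q_n$-mass of the set where $p_\epsilon/\psi_n\ge1/2$ tends to zero in probability. Frazier et al. (2018, Theorem 2) describe this regime in detail.

**Example 3** (A varying $J$ needs a global condition). Let $\Theta=\mathbb R^2$, $\pi(\theta)\propto(1+\|\theta\|^2)^{-2}$, $\lambda(\theta)=e^{-\|\theta\|^2}$ and
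$$J(\theta)=I-\{1-\lambda(\theta)\}\,\theta\theta'/\|\theta\|^2,\qquad J(0)=I.$$
The functions $\pi$, $J$ and $|J|=\lambda$ are Lipschitz. With $D_k\sim\mathcal N(\theta,J(\theta)^{-1})$, (A1) holds with $\delta_n=0$. Moreover,
$$(\hat\theta-\theta)'J(\theta)(\hat\theta-\theta)\le2\|\hat\theta\|^2+2\lambda(\theta)\|\theta\|^2.$$
The annulus $0\le\|\theta\|^2-\frac32\log n\le1$ has constant area, and $\lambda$ is of order $n^{-3/2}$ on it. Integrating over it gives, for some $\kappa>0$ and all large $n$,
$$m_n\ge\kappa\,n^{1/4}(\log n)^{-2}e^{-n\|\hat\theta\|^2}\xrightarrow{\ \mathbb P\ }\infty.$$
Equations (3) and (6) still apply, so $p(\theta\mid\hat\theta)/\psi_n(\theta)\to0$ in probability, uniformly on $\|\theta\|\le n^{-2/5}$. The $Q_n$-mass of this ball tends to one in probability, so (5) again fails for every choice of sets $B_n$.

## 7. Discussion

The theorem of SH reduces to the symmetry of the normal density in its mean and its argument, together with the bound (4). The balls $B_n$, the starting point (3) and the passage to the limit in $\epsilon$ come from SH. The symmetry is a classical feature of location models. The simplification lies in noticing that (A3) makes it exact, and that (4) controls both the normalizing constant and the mass of $B_n$. The rescaling and domination in Proposition 1 are the standard Laplace argument; see, for example, Miller (2021).

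Assumption (A1) is strong, because it controls a relative error far in the tails. Example 1, which is in the spirit of Hodges' superefficient estimator, shows that some control away from $\theta_0$ is needed: there, the normal approximation is exact on $(-\infty,1]$ for every $n$. Frazier et al. (2018) and Li and Fearnhead (2018) obtain this control from tail conditions better suited to applications, and their theorems are not reproved here.

## Appendix A. Averaging over the true parameter

Under the pointwise version of (A1), the theorem can fail at a given $\theta_0$, but it holds on average. Let $\mathbb P_\theta$ be the law of the data under $\theta$, and let $\bar{\mathbb P}=\int_\Theta\mathbb P_\theta\,\pi(\theta)\,d\theta$.

**Proposition 2** (Normal approximation without uniformity). *Let $\Theta$ be open, and let $\pi$ and $J$ be continuous on $\Theta$. Assume that, for each $\theta\in\Theta$, $p(\hat\theta\mid\theta)/\eta_n(\theta)\to1$ in $\mathbb P_\theta$-probability. Then (2) holds in $\bar{\mathbb P}$-probability for some sets $B_n\subset\Theta$ that depend only on $n$ and $\hat\theta$. So does (5), if $p_\epsilon$ converges pointwise as in Theorem 1.*

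Drawing the true parameter from the prior is a device of Doob (1949). We combine it with the argument of Scheffé (1947) to show that the joint law of the parameter and the MPLE is asymptotically symmetric.

*Proof.* Consider three probability densities on $\mathbb R^{2q}$, each taken to be zero when the argument of $\pi$ is outside $\Theta$:
$$u_n(\theta,t)=\pi(\theta)p(t\mid\theta),\qquad w_n(\theta,t)=\pi(\theta)\phi_{\theta,\Sigma_n(\theta)}(t),\qquad v_n(\theta,t)=w_n(t,\theta).$$
The derivation of (1) uses only the true parameter value, so it applies under each $\mathbb P_\theta$. Dominated convergence then gives $\|u_n-w_n\|_1\to0$.

In the coordinates $(\theta,h)$, where $t=\theta+g(n)^{-1/2}h$, the density $w_n$ becomes $\pi(\theta)\gamma_\theta(h)$ and $v_n$ becomes $\pi(t)\gamma_t(h)$. The first does not depend on $n$, and the second converges to it whenever $\theta\in\Theta$. Thus $\|w_n-v_n\|_1=2\int(w_n-v_n)_+\to0$, again by dominated convergence.

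The $t$-marginals of $u_n$ and $v_n$ are $p(t)$ and $\pi(t)$. With the posterior extended by zero outside $\Theta$, it follows that
$$e_n:=\bar{\mathbb E}\int_{\mathbb R^q}|p(\theta\mid\hat\theta)-\psi_n(\theta)|\,d\theta\le\|u_n-v_n\|_1+\int_\Theta|p(t)-\pi(t)|\,dt\le2\|u_n-v_n\|_1\to0.$$
Choose $b_n\in(0,1)$ with $b_n\to0$ and $e_n/b_n\to0$, and set
$$B_n=\{\theta\in\Theta:|p(\theta\mid\hat\theta)/\psi_n(\theta)-1|\le b_n\}.$$
The first part of (2) holds by construction. On $\mathbb R^q\setminus B_n$ we have $b_n\psi_n\le|p(\cdot\mid\hat\theta)-\psi_n|$, so $\bar{\mathbb E}\{1-Q_n(B_n)\}\le e_n/b_n\to0$. This proves (2), and (5) follows as in Theorem 1. □
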